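\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PS}{\mathsf{P}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\tz}{\tilde z}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Sharp Thresholds and Optimal Tracking in Constrained Online\\ Feedback Optimization with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

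\begin{document}
\maketitle

\begin{abstract}
Lauand and Dall'Anese recently bounded the tracking error of a primal-dual feedback controller for constrained problems whose random parameters react to the control input. Their theorem needs bounded surrogate dual sets, and a small-gain condition that tightens as these sets grow. We prove a tracking bound for the same controller under a condition that does not involve the surrogate sets and is sharp, including its constant. The sets may be dropped altogether. The measurement term of the mean-square error becomes quadratic instead of linear, and the surrogate term becomes quadratic and independent of the step-size. We also determine exactly the worst-case error that inaccurate measurements force on every controller. Finally, we show that an implicit variant is stable for every step-size, and that it attains the minimax tracking error, within universal constants, all the way up to the threshold.
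\end{abstract}

\tableofcontents

\section{Introduction}

In online feedback optimization (OFO), an optimization algorithm runs in closed loop with a plant, and measured outputs take the place of a disturbance model \cite{BDS,survey}. This paper asks how strongly the plant's random parameters may react to the input before tracking breaks down, and how well one can track up to that point.

We work with the model of Lauand and Dall'Anese \cite{LD}. The input $u_n\in\R^d$ produces the output
\begin{equation}\label{e:plant}
y_n=Fu_n+G\Phi_n+Dr_n\in\R^m,
\end{equation}
where $\{r_n\}$ is an unknown deterministic disturbance and $\Phi_n$ has an unknown law $\mathcal D(u_n)$. The controller receives a measurement $\hat y_n$ of $y_n$. At time $n$ the cost is the expectation of $g_u^{(n)}(u,\Phi)+g_0^{(n)}(y)$, and the constraints are $u\in\cU^{(n)}$ and $\E[g_i^{(n)}(y)]\le0$ for $1\le i\le M$. With $g=(g_1,\dots,g_M)$ and $\mu,\eta>0$, the regularized Lagrangian is
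\[
\cL^{(n)}(u,\lambda,\Phi,y)=g_u^{(n)}(u,\Phi)+g_0^{(n)}(y)+\lambda^\tr g^{(n)}(y)+\tfrac\mu2\|u\|^2-\tfrac\eta2\|\lambda\|^2 .
\]
The target is the performatively stable point $z_n^\PS=(u_n^\PS,\lambda_n^\PS)$: the saddle point of the expected Lagrangian when $y=Fu+G\Phi+Dr_n$ and the law of $\Phi$ is frozen at $\mathcal D(u_n^\PS)$. For $z=(u,\lambda)$, put
\[
\Psi^{(n)}(z,\Phi,y)=
\begin{bmatrix}
\nabla_ug_u^{(n)}(u,\Phi)+\mu u+F^\tr\big[\nabla g_0^{(n)}(y)+\sum_{i=1}^M\lambda_i\nabla g_i^{(n)}(y)\big]\\[2pt]
\eta\lambda-g^{(n)}(y)
\end{bmatrix}.
\]
The controller of \cite{LD} is
\begin{equation}\label{e:explicit}
z_{n+1}=\Proj_{\cU^{(n)}\times\cH^{(n)}}\big\{z_n-\alpha\Psi^{(n)}(z_n,\Phi_n,\hat y_n)\big\}.
\end{equation}
The surrogate set $\cH^{(n)}=\{\lambda\in\R_+^M:\|\lambda\|_1\le b_\cH^{(n)}\}$ stands in for an unknown set of radius $b_\Lambda^{(n)}>\|\lambda_n^\PS\|_1$.

The main theorem of that paper \cite[Thm.~2.5]{LD} assumes
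\begin{equation}\label{e:oldSG}
\mu_\Psi^e:=\min\{\mu,\eta\}-L_\Psi L_\nu>0,
\end{equation}
where $L_\Psi$ and $L_\nu$ are Lipschitz constants of the primal-dual field and of $\mathcal D$. For $\alpha<\mu_\Psi^e/[4L_\Psi^2(1+L_\nu^2)]$, it bounds the steady-state mean-square error (MSE) by a quantity of order
\begin{equation}\label{e:old}
\alpha+\eps_m+\frac{\bar\psi^2}{\alpha^2}+\frac{\eps_\cH}{\alpha}
+\frac{\bar\psi}{\alpha^{3/2}}\sqrt{\alpha+\eps_m+\frac{\eps_\cH}{\alpha}} .
\end{equation}
Here $\eps_m$ is the measurement error, $\bar\psi$ is the drift of the target per step, and $\eps_\cH=\sup_n[b_\Lambda^{(n)}-b_\cH^{(n)}]_+$. This leaves a conflict in the choice of $\cH^{(n)}$. Small sets are penalized by $\eps_\cH/\alpha$. Large sets violate \eqref{e:oldSG} whenever $L_\nu>0$, because the constant $L_\Psi$ of \cite{LD} grows linearly with their radius.

\head{Contributions:}
The response $G\Phi_n$ and the measurement error both shift the \emph{argument} of the convex output functions. Using this structure, we obtain the following.

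\smallskip\noindent
(A) \emph{A sharp threshold.} We replace \eqref{e:oldSG} by
\begin{equation}\label{e:newSG}
\ell<\ell_\star=2\sqrt{\frac{\mu-\kappa}{L_y+B^2/\eta}} .
\end{equation}
The constants $\ell$ and $\kappa$ measure the decision dependence of the output and of the input cost. The constant $L_y$ is the output curvature at the stable multiplier, and $B$ bounds the constraint gradients. At $\ell=\ell_\star$ there can be a continuum of stable points.

\smallskip\noindent
(B) \emph{A stronger bound for the same controller.} Under \eqref{e:newSG}, for any surrogate sets, including $\cH^{(n)}=\R_+^M$,
\begin{equation}\label{e:new}
\limsup_{N\to\infty}\E\|z_N-z_N^\PS\|^2=O\Big(\alpha+\eps_m^2+\frac{\bar\psi^2}{\alpha^2}+\delta^2\Big),
\qquad \delta:=\sup_n\big[\|\lambda_n^\PS\|_1-b_\cH^{(n)}\big]_+\le\eps_\cH .
\end{equation}
Neither the implied constant nor the step-size range depends on the surrogate sets. Slater's condition is not needed.

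\smallskip\noindent
(C) \emph{The exact cost of measurement errors.} No controller can guarantee a root-mean-square input error below $\eps_m/(\ell_\star-\ell)$. When $\delta=0$, the controller \eqref{e:explicit} attains this value in time average as $\alpha$ and $\bar\psi/\alpha$ tend to zero.

\smallskip\noindent
(D) \emph{A minimax-optimal controller.} An implicit version of \eqref{e:explicit} needs no surrogate set and no step-size restriction. Once tuned, its error matches a lower bound for all causal controllers, jointly in the noise, the drift, the measurement error and the distance to the threshold.

\head{Relevant Literature:}
\emph{Online Feedback Optimization.} The measurement-based primal-dual method comes from \cite{BDS}, and \cite{LB} treats a stochastic plant without output constraints. Robustness of gradient controllers to an inexact plant model is certified through monotonicity in \cite{CSB}. The sequel \cite{LBD} to \cite{LD} adds continuous-time plant dynamics, and takes contraction of the mean algorithmic map as a hypothesis.

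\emph{Optimization with Decision-Dependent Distributions.} Conditions of the form \eqref{e:oldSG} appear in \cite{PZMH,DX,WD}. For minimization with general losses they cannot be relaxed \cite{MPZH}, so \eqref{e:newSG} relies on the structure of \eqref{e:plant}. Square-root conditions are known in two static, noise-free settings: repeated exact minimization under linear decision-dependent constraints of full row rank \cite{WLPZJ}, and quasi-variational inequalities with a moving set and a potential operator \cite{Wach}. These are the closest precedents for (A) that we know. Our condition covers nonlinear constraints with no rank assumption, unbounded dual iterates, and one noisy measurement per step. The idea that a gradient taken at a shifted point costs only the square of the shift is familiar from inexact oracles \cite{DGN}.

\emph{Stochastic Tracking.} The trade-off $\alpha+\bar\psi^2/\alpha^2$ is known for minimization, including decision-dependent problems \cite{CDH}. Matching lower bounds for drifting affine fixed points are given in \cite{Kho}. We do not claim the resulting exponent as new. The stability of implicit stochastic steps is studied in \cite{AD}, and with decision dependence in \cite{DX}. Our lower bounds use Le Cam's two-point method and a randomly embedded version of the chain construction in \cite{Nes}; see \cite{MBD} for lower bounds on tracking by first-order methods.

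\section{Main Results}

\subsection{Preliminaries}

\head{Notation:}
Unmarked norms are Euclidean or operator norms, and $\|\lambda\|_1=\sum_i|\lambda_i|$. The history before step $n$ is $\cF_n$, so that $z_n$ is $\cF_n$-measurable, and $\E_n=\E[\,\cdot\mid\cF_n]$. For $p\in\{2,4\}$ we write $\|X\|_p=(\E\|X\|^p)^{1/p}$ and $\|X\|_{p,n}=(\E_n\|X\|^p)^{1/p}$. We set $\tz_n=z_n-z_n^\PS$, $\cU=\bigcup_n\cU^{(n)}$ and $\cZ^{(n)}=\cU^{(n)}\times\R_+^M$.

The following are assumptions (A1)--(A4) of \cite{LD}, with no bound on the surrogate sets. We state (A3) on $\cU$ because $u_n$ lies in $\cU^{(n-1)}$.

\head{(A1)} The functions $g_0^{(n)},\dots,g_M^{(n)}$ are convex with $L_g$-Lipschitz gradients. The function $g_u^{(n)}$ is convex in $u$, and $\nabla_ug_u^{(n)}$ is $L_g$-Lipschitz in each argument. A constant $b^\bullet$ bounds all these gradients at the origin, as well as $|g_i^{(n)}(0)|$ for $i\ge1$ and $|g_u^{(n)}(0,\Phi)|/(1+\|\Phi\|^2)$.

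\head{(A2)} Each $\cU^{(n)}$ is nonempty, convex and compact, $\|u\|\le b_\cU$ on $\cU$, and $b_\cH^{(n)}\in(0,\infty]$. The initial point $z_0\in\cU\times\R_+^M$ is fixed.

\head{(A3)} $\Phi_n=\nu(u_n,\gamma_n)$, where $\gamma_n\sim\pi$ is independent of $\cF_n$. For $\gamma\sim\pi$ and $u,u'\in\cU$, we have $\|\nu(u,\gamma)-\nu(u',\gamma)\|_4\le L_\nu\|u-u'\|$ and $\|\nu(u,\gamma)\|_4\le b_\Phi$. Also $\|r_n\|\le b_\Phi$.

\head{(A4)} $\|\hat y_n-y_n\|_{4,n}\le\eps_m$ for all $n$.

\smallskip
Let $b_y=\|F\|b_\cU+(\|G\|+\|D\|)b_\Phi$, and define
\[
\Phi_n^\PS=\nu(u_n^\PS,\gamma_n),\quad
y_n^\PS=Fu_n^\PS+G\Phi_n^\PS+Dr_n,\quad
\Psi_n^\PS=\Psi^{(n)}(z_n^\PS,\Phi_n^\PS,y_n^\PS),\quad
\bar\Psi_n=\E\Psi_n^\PS .
\]
In first-order form, $z_n^\PS\in\cZ^{(n)}$ is performatively stable when
\begin{equation}\label{e:VI}
\bar\Psi_n^\tr(z-z_n^\PS)\ge0\qquad\text{for all }z\in\cZ^{(n)} .
\end{equation}
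The target in \cite{LD} satisfies \eqref{e:VI}, since the bound $b_\Lambda^{(n)}$ is inactive there.

\begin{lemma}\label{t:exist}
Under (A1)--(A3), a stable point exists for each $n$, and the stable points are bounded uniformly in $n$.
\end{lemma}

Fix a sequence of stable points. Our bounds use the following constants. They can all be taken finite, and none depends on the surrogate sets.
\begin{itemize}
\item \emph{Decision dependence.} For all $n$ and $u,u',v\in\cU$,
\begin{align*}
\|G[\nu(u,\gamma)-\nu(u',\gamma)]\|_4&\le\ell\|u-u'\|,\\
\|\nabla_ug_u^{(n)}(v,\nu(u,\gamma))-\nabla_ug_u^{(n)}(v,\nu(u',\gamma))\|_2&\le\kappa\|u-u'\|.
\end{align*}
One may take $\ell=\|G\|L_\nu$ and $\kappa=L_gL_\nu$.

\item \emph{Output curvature.} $L_y\ge L_0+\sum_{i=1}^M\lambda_{n,i}^\PS L_i$ for all $n$, where $L_i\le L_g$ is a Lipschitz constant of $\nabla g_i^{(n)}$.

\item \emph{Constraint gradients.} Let $\beta^{(n)}(R)^2=\sum_{i=1}^M\max_{\|y\|\le R}\|\nabla g_i^{(n)}(y)\|^2$. We require $\|\beta^{(n)}(R)\|_4\le B$ for all $n$ and all random $R\ge0$ with $\|R\|_4\le\frac65b_y+\eps_m$. One may always take $B=\sqrt M\,[b^\bullet+L_g(\frac65b_y+\eps_m)]$. If each $g_i^{(n)}$ is $B_i$-Lipschitz, one may take $B^2=\sum_iB_i^2$.

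\item \emph{Noise and drift.} Write $\xi_n=\Psi_n^\PS-\bar\Psi_n=(\xi_n^u,\xi_n^\lambda)$ and $\|z\|_*^2=\|u\|^2+\frac\eta\mu\|\lambda\|^2$. For all $n$,
\[
\|\xi_n\|_2\le\sigma,\qquad
\frac{\E\|\xi_n^u\|^2}{\mu^2}+\frac{\E\|\xi_n^\lambda\|^2}{\mu\eta}\le\sigma_*^2,\qquad
\|z_{n+1}^\PS-z_n^\PS\|\le\bar\psi,\qquad
\|z_{n+1}^\PS-z_n^\PS\|_*\le\psi_* .
\]
\end{itemize}
We take $L_y$ and $B$ not both zero. For a parameter $c\ge0$, set
\[
\bar\mu=\mu-\kappa-cL_y\|F\|^2,\qquad K=\frac{L_y}{1+c}+\frac{B^2}{\eta}.
\]
Our small-gain assumption is as follows.

\head{(SG)} $\bar\mu>0$ and $\ell<\ell_\star:=2\sqrt{\bar\mu/K}$.

\smallskip
The main case is $c=0$, which gives \eqref{e:newSG}. A positive $c$ helps when $\|F\|$ is very small, and we need it only for Proposition~\ref{t:compare}. Any strong convexity of $g_u$ can be moved into $\mu$ without changing \eqref{e:explicit} or its target. Under (SG), define the margin and the measurement floor
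\[
\Delta=1-\frac{\ell}{\ell_\star}\in(0,1],\qquad e_\star=\frac{\eps_m}{\ell_\star-\ell}.
\]

\subsection{Analysis of the Projected Primal-Dual Algorithm}

The measurement $\hat y_n$ gives an estimate of the field at every point $z=(u,\lambda)$:
\[
\hPsi_n(z)=\Psi^{(n)}\big(z,\Phi_n,\hat y_n+F(u-u_n)\big).
\]
The controller \eqref{e:explicit} uses $\hPsi_n(z_n)$. The field need not be Lipschitz on $\cU\times\R_+^M$, but the next lemma controls it relative to the stable point for arbitrarily large $\lambda$. Let
\[
C=L_y\|F\|+B,\qquad L^2=\big[C(\|F\|+\ell)+L_g+\kappa+\mu\big]^2+\big[B\|F\|+\eta\big]^2,\qquad a_n=\|u_n-u_n^\PS\|.
\]

\begin{lemma}\label{t:facts}
Suppose that (A1)--(A4) and (SG) hold.

\smallskip\noindent{\rm(i)} Let $z=(u,\lambda)$ be a square-integrable random point of $\cU\times\R_+^M$, not necessarily $\cF_n$-measurable. Put $a=\|u-u_n^\PS\|_{2,n}$ and $b=\|\lambda-\lambda_n^\PS\|_{2,n}$. For every $t\in(0,1]$,
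\[
\E_n\big[(\hPsi_n(z)-\Psi_n^\PS)^\tr(z-z_n^\PS)\big]
\ge(\bar\mu+\kappa)a^2-\kappa aa_n+(1-t)\eta b^2-\frac{\bar\mu}{t}\big[(1-\Delta)a_n^2+\Delta e_\star^2\big].
\]

\noindent{\rm(ii)} $\|\hPsi_n(z_n)-\Psi_n^\PS\|_{2,n}\le L\|\tz_n\|+C\eps_m$. For the dual block alone, $C$ can be replaced by $B$.

\smallskip\noindent{\rm(iii)} For each $n$, the stable point is unique.
\end{lemma}

The first main result uses the constants
\[
\mu_\star=\tfrac\Delta2\min\{\bar\mu,\eta\},\qquad \chi=\max\big\{1,\sqrt{\bar\mu/\eta}\big\},\qquad \hat\sigma=\sigma+C\eps_m .
\]

\begin{theorem}\label{t:explicit}
Suppose that (A1)--(A4) and (SG) hold, and run \eqref{e:explicit} with $0<\alpha\le\mu_\star/L^2$. Then
\begin{equation}\label{e:main}
\limsup_{N\to\infty}\|z_N-z_N^\PS\|_2\le\mathcal R:=
5\hat\sigma\sqrt{\frac{\alpha}{\mu_\star}}+7\chi e_\star+\frac{8\bar\psi}{\alpha\mu_\star}+\frac{6L}{\mu_\star}\,\delta .
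\end{equation}
If $\delta=0$, as is the case when $\cH^{(n)}=\R_+^M$, then also
\begin{equation}\label{e:avg}
\limsup_{N\to\infty}\frac1N\sum_{n<N}\E\|u_n-u_n^\PS\|^2
\le e_\star^2+\frac{1}{2\bar\mu\Delta}\Big[\alpha(L\mathcal R+\hat\sigma)^2+\frac{2\bar\psi}{\alpha}\mathcal R\Big].
\end{equation}
\end{theorem}

Squaring \eqref{e:main} gives \eqref{e:new}. The cross term of \eqref{e:old} is absent. As a result, when $\eps_m=\eps_\cH=0$, the best step-size gives an MSE bound of order $\bar\psi^{2/3}$, compared with $\bar\psi^{1/2}$ from \eqref{e:old}. The order in $\delta$ cannot be improved: in a static problem with a fixed surrogate set, every point of that set is at distance at least $\delta/\sqrt M$ from $\lambda^\PS$.

The theorem also covers the problems and step-sizes allowed in \cite{LD}, apart from two degenerate cases. One is $F=0$. The other is a sensor with $\eps_m>\frac45b_y$; note that the constant reading $\hat y_n=0$ already satisfies (A4) with $\eps_m=b_y$.

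\begin{proposition}\label{t:compare}
Suppose that (A1)--(A4) and the hypotheses of \cite[Thm.~2.5]{LD} hold, with the constant $L_\Psi$ computed there. Let $F\ne0$ and $\eps_m\le\frac45b_y$. Then the constants above can be chosen so that (SG) holds and
\[
\mu_\star\ge\tfrac14\mu_\Psi^e,\qquad L^2\le L_\Psi^2(1+L_\nu^2),\qquad \chi e_\star\le C\eps_m/\mu_\Psi^e .
\]
In particular, every step-size allowed in \cite{LD} is allowed in Theorem~\ref{t:explicit}.
\end{proposition}

\subsection{Analysis of an Implicit Primal-Dual Algorithm}

Because of the step-size restriction, the drift term in \eqref{e:main} is at least $(L/\mu_\star)^2\bar\psi$. An implicit step removes this condition number. For $\theta>0$, let $z_{n+1}$ be the unique saddle point of
\begin{equation}\label{e:implicit}
\min_{u\in\cU^{(n)}}\max_{\lambda\in\R_+^M}\
\cL^{(n)}\big(u,\lambda,\Phi_n,\hat y_n+F(u-u_n)\big)
+\frac{\mu}{2\theta}\|u-u_n\|^2-\frac{\eta}{2\theta}\|\lambda-\lambda_n\|^2 .
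\end{equation}
The inner maximizer is
\begin{equation}\label{e:dual}
\lambda=\frac1{1+\theta}\Big[\lambda_n+\frac\theta\eta\, g^{(n)}\big(\hat y_n+F(u-u_n)\big)\Big]_+ .
\end{equation}
Each step therefore takes one measurement and solves one strongly convex program in $u$. No knowledge of $G$, $D$, $r_n$ or $\mathcal D$ is used.

\begin{theorem}\label{t:implicit}
Suppose that (A1)--(A4) and (SG) hold with $c=0$, and let $\omega=\Delta\bar\mu/\mu$. For every $\theta>0$ and $N\ge0$, the iterates of \eqref{e:implicit} satisfy
\begin{equation}\label{e:impbound}
\|u_N-u_N^\PS\|_2\le2e_\star+\sigma_*\sqrt{\frac\theta\omega}+\Big(4+\frac2\theta\Big)\frac{\psi_*}{\omega}
+\Big(1-\frac{\theta\omega}{1+2\theta}\Big)^{N/2}\|\tz_0\|_* .
\end{equation}
If $\theta\le1$, then $(\E\|\tz_N\|_*^2)^{1/2}$ is at most $\sqrt3$ times the right side. If $\psi_*>0$ and $\theta=\min\{1,(\psi_*^2/(\omega\sigma_*^2))^{1/3}\}$, the first three terms sum to at most
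\begin{equation}\label{e:tuned}
2e_\star+3\Big(\frac{\sigma_*^2\psi_*}{\omega^2}\Big)^{1/3}+7\,\frac{\psi_*}{\omega}.
\end{equation}
\end{theorem}

\subsection{Lower Bounds}

Let $c=0$. Fix $\mu>\kappa\ge0$, $\eta>0$, and nonnegative $L_y,B,\ell,\eps_m,\sigma_*,\psi_*$ with $K>0$. An \emph{instance} is a problem satisfying (A1)--(A4) for which these constants are valid. Its dimensions, sets and matrices are unrestricted.

A \emph{controller} is any rule, possibly randomized, that chooses $u_n\in\cU$ from the past observations $\hat y_k$ and $g_u^{(k)}(\,\cdot\,,\Phi_k)$, $k<n$. It may know $z_0$ and all the constants, matrices, sets, costs and constraints, but not $\nu$ or $\{r_n\}$. Both \eqref{e:explicit} and \eqref{e:implicit} are controllers in this sense.

\begin{theorem}\label{t:lower}
{\rm(i)} If $\ell\ge\ell_\star$, some static, noise-free instance has a continuum of stable points.

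\smallskip\noindent
Now let $\ell<\ell_\star$, and consider any controller.

\smallskip\noindent{\rm(ii)} There are two static instances with deterministic $\nu$ for which the average of the two values of $\E\|u_n-u_n^\PS\|^2$ is at least $e_\star^2$, for every $n$.

\smallskip\noindent{\rm(iii)} If $\kappa=0$ or $B=0$, then for every large $N$ some instance has $\|u_N-u_N^\PS\|_2\ge\frac14(\sigma_*^2\psi_*/\omega^2)^{1/3}$.

\smallskip\noindent{\rm(iv)} If $B=0$, then for every large $N$ some instance has $\|u_N-u_N^\PS\|_2\ge\psi_*/(24\omega)$.

\smallskip\noindent
How large $N$ must be depends only on the fixed constants.
\end{theorem}

Parts (i) and (ii) show that the threshold \eqref{e:newSG} and the leading term of \eqref{e:avg} are exact for every pair $(L_y,B)$.

To state the minimax rate, fix $R_0\ge e_\star$ and let $(L_y,B)$ vary with $K$ held fixed. Let $\mathcal E_N$ be the infimum over controllers of the supremum of $\|u_N-u_N^\PS\|_2$ over instances with $\|\tz_0\|_*\le R_0$.

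\begin{corollary}\label{t:minimax}
Let $\ell<\ell_\star$ and $\psi_*>0$. Then
\[
\frac{\Theta}{29}\le\liminf_{N\to\infty}\mathcal E_N\le\limsup_{N\to\infty}\mathcal E_N\le7\Theta,
\qquad
\Theta=\frac{\eps_m}{\ell_\star-\ell}+\Big(\frac{\sigma_*^2\psi_*}{\omega^2}\Big)^{1/3}+\frac{\psi_*}{\omega}.
\]
\end{corollary}

These are worst-case statements. The hard instances have $\|F\|=\ell_\star/2$, and the one in part (iv) has large dimension and an inactive constraint. A particular plant may admit a larger threshold or a smaller error.

\section{Numerical Example}

We evaluate the bounds in closed form on a variant of the power-system model in \cite{LD}. No simulation is involved.

\head{Setup:}
The input is $u=(v,w)$, with injections $v\in\R^k$ from $k$ photovoltaic units and prices $w\in\R^3$. Three loads respond as in \cite{LD}: $\Phi=Ew+\gamma$, where $E=\mathrm{diag}(0.4,0.5,0.6)$ and $\gamma$ is Gaussian with covariance $0.09I$. The output is $y=\mathbf 1^\tr v+\mathbf 1^\tr\Phi+\mathbf 1^\tr r_n$. We take the cost $\|v-\bar P_n\|^2+\|w\|^2+w^\tr\Phi$ and the constraint $\E[y]\le P_n^0$, with bounded reference signals. Treating the quadratic part of the cost as the primal regularizer gives
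\[
\mu=2,\qquad \kappa=L_\nu=0.6,\qquad \ell^2=0.77,\qquad L_y=0,\qquad B=1 .
\]

\head{Results:}
The constant of \cite{LD} satisfies $L_\Psi\ge\mu+\eta$, so \eqref{e:oldSG} forces $L_\nu<1/2$. It therefore fails here for every $\eta$. Condition \eqref{e:newSG} holds for all $\eta>0.1375$ and all $k$.

For $\eta=0.55$ we get $\ell_\star=2\ell$, $\omega=0.35$ and $\sigma_*^2=0.27/4+0.27/1.1<0.313$. The tuned implicit controller then satisfies
\[
\limsup_{N\to\infty}\|u_N-u_N^\PS\|_2\le2.3\,\eps_m+4.2\,\psi_*^{1/3}+20\,\psi_*
\]
for every $k$. The experiment in \cite{LD} itself uses $\eta=0.02$ and satisfies neither condition.

\section{Technical Proofs}

We omit the superscript $(n)$ on functions.

\begin{proof}[Proof of Lemma~\ref{t:exist}]
Let $\bar\Psi(z)$ be the mean of $\Psi(z,\Phi,y)$ when $\Phi=\nu(u,\gamma)$ and $y=Fu+G\Phi+Dr_n$. It is continuous by (A1) and (A3). The stable points are the fixed points of $z\mapsto\Proj_{\cZ^{(n)}}\{z-\bar\Psi(z)/\eta\}$. The dual block of this map is $[\E g(y)]_+/\eta$. Its entries lie in $[0,R]$, where $R=[b^\bullet(1+b_y)+L_gb_y^2]/\eta$. This gives the uniform bound, and Brouwer's theorem on $\cU^{(n)}\times[0,R]^M$ gives existence.
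\end{proof}

The next inequality is the source of the threshold. Its curvature term involves only the reference multiplier $\lambda'$, which is why no bound on the dual iterates is needed.

\begin{lemma}\label{t:shift}
Let $\varphi$ be convex with $L_\varphi$-Lipschitz gradient. Let $y=y'+x+e$, and let $\lambda,\lambda',c\ge0$ be scalars. Then
\begin{multline*}
[\lambda\nabla\varphi(y)-\lambda'\nabla\varphi(y')]^\tr x-(\lambda-\lambda')[\varphi(y)-\varphi(y')]\\
\ge-\lambda'L_\varphi\Big(c\|x\|^2+\frac{\|e\|^2}{4(1+c)}\Big)
-|\lambda-\lambda'|\,\|e\|\max\big\{\|\nabla\varphi(y')\|,\|\nabla\varphi(y'+e)\|\big\}.
\end{multline*}
\end{lemma}

\begin{proof}
Put $p=\nabla\varphi(y)-\nabla\varphi(y')$ and $Q=c\|x\|^2+\|e\|^2/[4(1+c)]$. We first show that $p^\tr x\ge-L_\varphi Q$. This is trivial if $L_\varphi=0$. Otherwise, cocoercivity \cite[Thm.~2.1.5]{Nes} states that $p^\tr(x+e)\ge\|p\|^2/L_\varphi$. Hence
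\[
(1+2c)\,p^\tr x\ge\frac{\|p\|^2}{L_\varphi}+p^\tr(2cx-e)\ge-\frac{L_\varphi}{4}\|2cx-e\|^2\ge-(1+2c)L_\varphi Q .
\]
The last step is the Cauchy--Schwarz inequality with weights $c$ and $1+c$.

If $\lambda\ge\lambda'$, the left side of the lemma equals
\[
\lambda'p^\tr x+(\lambda-\lambda')\big[\nabla\varphi(y)^\tr x-\varphi(y)+\varphi(y')\big].
\]
Since $y-x=y'+e$, convexity shows that the bracket is at least $\varphi(y')-\varphi(y'+e)\ge-\nabla\varphi(y'+e)^\tr e$.

If $\lambda<\lambda'$, the left side equals
\[
\lambda p^\tr x+(\lambda'-\lambda)\big[\varphi(y)-\varphi(y')-\nabla\varphi(y')^\tr x\big],
\]
and the bracket is at least $\nabla\varphi(y')^\tr e$. In both cases the coefficient of $p^\tr x$ lies in $[0,\lambda']$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:facts}]
Let $e_n=G(\Phi_n-\Phi_n^\PS)+\hat y_n-y_n$. Then
\begin{equation}\label{e:s}
\|e_n\|_{4,n}\le s:=\ell a_n+\eps_m=\ell_\star\big[(1-\Delta)a_n+\Delta e_\star\big].
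\end{equation}
The three points $\hat y_n$, $y_n^\PS$ and $y_n^\PS+e_n$ have norm at most
\[
R_n=\|F\|b_\cU+\|D\|b_\Phi+\|G\|\max\{\|\Phi_n\|,\|\Phi_n^\PS\|\}+\|\hat y_n-y_n\| .
\]
We have $\|R_n\|_{4,n}\le2^{1/4}b_y+\eps_m\le\frac65b_y+\eps_m$. Thus $\beta_n=\beta^{(n)}(R_n)$ satisfies $\|\beta_n\|_{4,n}\le B$.

\smallskip
Part (i). Write $\tilde u=u-u_n^\PS$ and $\tilde\lambda=\lambda-\lambda_n^\PS$, so that $\hat y_n+F(u-u_n)=y_n^\PS+F\tilde u+e_n$. Let
\[
k_n=\|\nabla_ug_u(u_n^\PS,\Phi_n)-\nabla_ug_u(u_n^\PS,\Phi_n^\PS)\|,
\]
which satisfies $\|k_n\|_{2,n}\le\kappa a_n$. Apply Lemma~\ref{t:shift} with $y'=y_n^\PS$, $x=F\tilde u$ and $e=e_n$. Use it for $g_0$ with multipliers $(1,1)$, and for each $g_i$ with multipliers $(\lambda_i,\lambda_{n,i}^\PS)$. Summing, and using the monotonicity of $\nabla_ug_u(\,\cdot\,,\Phi_n)$, we obtain the pathwise inequality
\[
(\hPsi_n(z)-\Psi_n^\PS)^\tr(z-z_n^\PS)\ge(\bar\mu+\kappa)\|\tilde u\|^2-k_n\|\tilde u\|+\eta\|\tilde\lambda\|^2-\frac{L_y\|e_n\|^2}{4(1+c)}-\beta_n\|e_n\|\|\tilde\lambda\| .
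\]
By H\"older's inequality, the conditional mean of the right side is at least
\[
(\bar\mu+\kappa)a^2-\kappa aa_n+\eta b^2-\frac{L_ys^2}{4(1+c)}-Bsb .
\]
Now use $Bsb\le t\eta b^2+B^2s^2/(4t\eta)$. The two terms in $s^2$ then total at most $Ks^2/(4t)=\bar\mu s^2/(t\ell_\star^2)$. By \eqref{e:s} and convexity, $s^2/\ell_\star^2\le(1-\Delta)a_n^2+\Delta e_\star^2$. This proves (i).

We will often take $t=1-\Delta/2$. For this choice,
\begin{equation}\label{e:t}
\frac{\bar\mu}{t}\big[(1-\Delta)a_n^2+\Delta e_\star^2\big]\le\bar\mu\big(1-\tfrac\Delta2\big)a_n^2+2\bar\mu\Delta e_\star^2 .
\end{equation}
With $z=z_n$, part (i) then gives
\begin{equation}\label{e:mono}
\E_n[\hPsi_n(z_n)-\Psi_n^\PS]^\tr\tz_n\ge\mu_\star\|\tz_n\|^2-2\bar\mu\Delta e_\star^2 .
\end{equation}

Part (ii). Let $b_n=\|\lambda_n-\lambda_n^\PS\|$ and $s'=(\|F\|+\ell)a_n+\eps_m$, so that $\|\hat y_n-y_n^\PS\|_{4,n}\le s'$. Split each constraint term as
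\[
\lambda_{n,i}\nabla g_i(\hat y_n)-\lambda_{n,i}^\PS\nabla g_i(y_n^\PS)
=(\lambda_{n,i}-\lambda_{n,i}^\PS)\nabla g_i(\hat y_n)+\lambda_{n,i}^\PS[\nabla g_i(\hat y_n)-\nabla g_i(y_n^\PS)] .
\]
The primal block therefore has conditional $L_2$ norm at most $(L_g+\kappa+\mu)a_n+\|F\|(L_ys'+Bb_n)$. Since $\|g(\hat y_n)-g(y_n^\PS)\|\le\beta_n\|\hat y_n-y_n^\PS\|$, the dual block has norm at most $\eta b_n+Bs'$. Both claims follow from the Cauchy--Schwarz inequality in $(a_n,b_n)$.

\smallskip
Part (iii). Let $z'$ be another stable point at time $n$. Apply \eqref{e:mono} with $z_n=z'$ and the exact measurement $\hat y_n=y_n$, for which $e_\star$ may be replaced by $0$. Adding the inequalities \eqref{e:VI} for the two points shows that the left side is nonpositive. Hence $z'=z_n^\PS$.
\end{proof}

Both tracking theorems reduce to the following recursion.

\begin{lemma}\label{t:rec}
Let $q\in(0,1]$ and $R,\psi\ge0$. If $X_n\ge0$ and $X_{n+1}\le\sqrt{(1-q)X_n^2+qR^2}+\psi$ for all $n$, then
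$X_N\le R+2\psi/q+(1-q)^{N/2}X_0$.
\end{lemma}

\begin{proof}
The map $h(x)=\sqrt{(1-q)x^2+qR^2}+\psi$ is nondecreasing and $\sqrt{1-q}$-Lipschitz on $\R_+$. For $\bar X=R+2\psi/q$,
\[
(\bar X-\psi)^2\ge\bar X^2-2\bar X\psi=(1-q)\bar X^2+q\bar XR\ge(1-q)\bar X^2+qR^2 .
\]
Thus $h(\bar X)\le\bar X$, and so $[X_{n+1}-\bar X]_+\le\sqrt{1-q}\,[X_n-\bar X]_+$.
\end{proof}

To avoid paying for the surrogate mismatch at every step, we compare the iterates with a nearby sequence that lies inside the surrogate sets.

\begin{lemma}\label{t:comp}
There are points $z_n^\circ=z_n^\PS-(0,p_n)$ such that $\|p_n\|\le\delta$, $\|z_{n+1}^\circ-z_n^\circ\|\le\bar\psi$, and
\[
z_n^\circ=\Proj_{\cU^{(n)}\times\cH^{(n)}}\{z_n^\circ-\alpha\bar\Psi_n\}\qquad\text{for all }\alpha>0 .
\]
\end{lemma}

\begin{proof}
Let $p_n$ be the projection of $\lambda_n^\PS$ onto the fixed set $\{p\ge0:\|p\|_1\le\delta\}$. It has the form $[\lambda_n^\PS-\tau\mathbf 1]_+$ with $\tau\ge0$, and $\|p_n\|_1=\min\{\delta,\|\lambda_n^\PS\|_1\}$. Hence $0\le p_n\le\lambda_n^\PS$ and $\lambda_n^\PS-p_n\in\cH^{(n)}$. The identity minus a convex projection is nonexpansive, which gives the drift bound.

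By \eqref{e:VI}, the dual block of $\bar\Psi_n$ vanishes on the support of $\lambda_n^\PS$, and so on the support of $p_n$. Therefore \eqref{e:VI} remains true with $z-z_n^\circ$ in place of $z-z_n^\PS$. This implies the projection identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:explicit}]
Put $x_n=z_n-z_n^\circ=\tz_n+(0,p_n)$ and $W_n=\hPsi_n(z_n)-\bar\Psi_n$. Lemma~\ref{t:comp} and nonexpansiveness give $\|z_{n+1}-z_n^\circ\|\le\|x_n-\alpha W_n\|$. Lemma~\ref{t:facts}(ii) gives $\|W_n\|_{2,n}\le L\|\tz_n\|+\hat\sigma$, so the iterates are square-integrable. Since $\E_n\xi_n=0$, inequality \eqref{e:mono} and the bound on the dual block yield
\begin{align*}
\E_n\|z_{n+1}-z_n^\circ\|^2\le\|x_n\|^2+\alpha\Big[&-2\mu_\star\|\tz_n\|^2+4\bar\mu\Delta e_\star^2\\
&+2\delta(L\|\tz_n\|+B\eps_m)+\alpha(L\|\tz_n\|+\hat\sigma)^2\Big].
\end{align*}
We have $\alpha L^2\le\mu_\star$ and $B\eps_m\le\sqrt{\eta K}\,\ell_\star\Delta e_\star=2\sqrt{\eta\bar\mu}\,\Delta e_\star$. Young's inequality therefore gives
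\begin{align*}
\alpha(L\|\tz_n\|+\hat\sigma)^2&\le\tfrac54\mu_\star\|\tz_n\|^2+5\alpha\hat\sigma^2,\\
2\delta L\|\tz_n\|&\le\tfrac14\mu_\star\|\tz_n\|^2+4L^2\delta^2/\mu_\star,\\
2\delta B\eps_m&\le2\bar\mu\Delta e_\star^2+2\eta\delta^2 .
\end{align*}
The remaining term in $\tz_n$ is $-\frac12\mu_\star\|\tz_n\|^2\le-\frac14\mu_\star\|x_n\|^2+\frac12\mu_\star\delta^2$. Since $2\mu_\star\le\eta\le L$, the coefficients of $\delta^2$ sum to at most $6L^2/\mu_\star$. Using $\bar\mu\Delta/\mu_\star=2\chi^2$, we arrive at
\[
\E_n\|z_{n+1}-z_n^\circ\|^2\le(1-q)\|x_n\|^2+qR^2,
\]
where
\[
q=\frac{\alpha\mu_\star}{4}<1,\qquad R^2=\frac{20\alpha\hat\sigma^2}{\mu_\star}+48\chi^2e_\star^2+\frac{24L^2\delta^2}{\mu_\star^2}.
\]
By Minkowski's inequality, Lemma~\ref{t:rec} applies to $X_n=\|x_n\|_2$ with $\psi=\bar\psi$. The bound \eqref{e:main} follows from $\|\tz_N\|_2\le X_N+\delta$ and $\delta\le L\delta/(2\mu_\star)$.

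Now let $\delta=0$, so that $x_n=\tz_n$. Lemma~\ref{t:facts}(i) with $z=z_n$ and $t=1$ gives $\E_n[W_n]^\tr\tz_n\ge\bar\mu\Delta(a_n^2-e_\star^2)$. Therefore
\[
X_{n+1}^2-2\bar\psi X_{n+1}\le\E\|z_{n+1}-z_n^\PS\|^2
\le X_n^2-2\alpha\bar\mu\Delta(\E a_n^2-e_\star^2)+\alpha^2(LX_n+\hat\sigma)^2 .
\]
Averaging over $n<N$ and using $\limsup_nX_n\le\mathcal R$ proves \eqref{e:avg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:compare}]
Let $\bar f=\max\{\|F\|,\|G\|\}$, and let $\bar b_\cH$ and $\bar b_\Lambda$ be the suprema of the two radii. The constant computed in \cite[Sec.~4]{LD} is $L_\Psi^2=2(A_1^2+A_2^2)$, where
\begin{gather*}
A_1=2L_g\max\{\|F\|\bar f,1\}+\max\{\bar b_\cH,\bar b_\Lambda\}\sqrt M\,L_g\|F\|\bar f+\bar b_\Xi+\mu,\\
A_2=\bar b_\Xi+\eta,\qquad \bar b_\Xi=\sqrt M\,\bar f\,(b^\bullet+2L_gb_y).
\end{gather*}
Choose $\ell=\|G\|L_\nu$, $\kappa=L_gL_\nu$, $L_y=L_g(1+\bar b_\Lambda)$ and $B=\bar b_\Xi/\bar f$. The last choice is valid because $\eps_m\le\frac45b_y$. Then $C\bar f+L_g+\mu\le A_1$ and $B\|F\|+\eta\le A_2$. Consequently,
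\[
\kappa+C\ell\le L_\Psi L_\nu,\qquad L^2\le(1+L_\nu)^2A_1^2+A_2^2\le(1+L_\nu^2)L_\Psi^2 .
\]
Put $\mu'=\min\{\mu,\eta\}-\kappa>0$, $\ell'=\mu'/C$ and $c=\ell'/(2\|F\|)$. Then $\ell'-\ell\ge\mu_\Psi^e/C$. Also $cL_y\|F\|^2\le\mu'/2$ and $B\ell'\le\eta$, so
\[
\frac{K\ell'^2}{4}\le\frac{L_y\|F\|\ell'}{2}+\frac{B\ell'}{4}\le\frac{\mu'}2\le\min\{\bar\mu,\eta\}.
\]
Thus $\ell_\star\ge\chi\ell'>\ell$, which proves (SG), and $\Delta\ge1-\ell/\ell'\ge\mu_\Psi^e/\mu'$. It follows that $\mu_\star\ge\mu_\Psi^e/4$ and $\chi e_\star\le\eps_m/(\Delta\ell')\le C\eps_m/\mu_\Psi^e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:implicit}]
The iterates are square-integrable by \eqref{e:dual}, the quadratic growth of $g$, and the fourth-moment bounds. Let $\langle\cdot,\cdot\rangle_*$ be the inner product of $\|\cdot\|_*$. Put $x=z_{n+1}-z_n^\PS$ and $\zeta=z_{n+1}-z_n$.

The optimality condition of \eqref{e:implicit}, tested at $z_n^\PS$, reads $\hPsi_n(z_{n+1})^\tr x+\frac\mu\theta\langle\zeta,x\rangle_*\le0$. Also $\bar\Psi_n^\tr x\ge0$ by \eqref{e:VI}. Hence
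\begin{equation}\label{e:prox}
\frac{\mu}{2\theta}\big(\|x\|_*^2-\|\tz_n\|_*^2+\|\zeta\|_*^2\big)+(\hPsi_n(z_{n+1})-\Psi_n^\PS)^\tr x+\xi_n^\tr x\le0 .
\end{equation}
Since $x=\tz_n+\zeta$ and $\E_n\xi_n=0$,
\[
\E_n[\xi_n^\tr x]=\E_n[\xi_n^\tr\zeta]\ge-\frac{\mu}{2\theta}\E_n\|\zeta\|_*^2-\frac{\theta\mu}{2}\sigma_*^2 .
\]
Apply Lemma~\ref{t:facts}(i) with $z=z_{n+1}$ and $t=1-\Delta/2$. Use \eqref{e:t}, $2aa_n\le a^2+a_n^2$ and $\omega\le\Delta$. With $v=2-\kappa/\mu\in(1,2]$, the middle term of \eqref{e:prox} has conditional mean at least
\[
\frac\mu2\Big[va^2-(v-\omega)a_n^2+\omega\frac\eta\mu b^2-4\omega e_\star^2\Big].
\]
Substitute both estimates and multiply by $2\theta/\mu$. With $b_n=\|\lambda_n-\lambda_n^\PS\|$ and $R^2=4e_\star^2+\theta\sigma_*^2/\omega$, this gives
\[
(1+\theta v)a^2+(1+\theta\omega)\frac\eta\mu b^2\le(1+\theta v-\theta\omega)a_n^2+\frac\eta\mu b_n^2+\theta\omega R^2 .
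\]
Define a norm $V$ and a rate $q$ by
\[
V(z)^2=\|u\|^2+\frac{1+\theta\omega}{1+\theta v}\,\frac\eta\mu\|\lambda\|^2,\qquad q=\frac{\theta\omega}{1+\theta v}\ge\frac{\theta\omega}{1+2\theta}.
\]
Since $\omega\le v$, we have $V\le\|\cdot\|_*$ and $(1-q)(1+\theta\omega)\ge1$. Dividing by $1+\theta v$ therefore yields
\[
\E_nV(x)^2\le(1-q)V(\tz_n)^2+qR^2 .
\]
Lemma~\ref{t:rec}, with $X_n=(\E V(\tz_n)^2)^{1/2}$ and $\psi=\psi_*$, bounds $X_N$ by the right side of \eqref{e:impbound}. We always have $\|u\|\le V(z)$, and $\|z\|_*^2\le3V(z)^2$ when $\theta\le1$. This proves the first two claims.

If the tuned $\theta$ is less than $1$, then \eqref{e:tuned} follows by substitution. Otherwise $\theta=1$ and $\sigma_*\le\psi_*/\sqrt\omega$, and the three terms sum to at most $2e_\star+7\psi_*/\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
All the instances come from one family. Let $f=\ell_\star/2$, so that $Kf^2=\bar\mu$. Let $S:\R^d\to\R^d$ be $1$-Lipschitz, let $s\ge0$, and let $\gamma$ be standard Gaussian. Set
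\[
\Phi=(\Phi^1,\Phi^2)=(S(u),s\gamma),\qquad y=fu-\ell\Phi^1+\Phi^2+r_n,\qquad g_u(u,\Phi)=-\kappa u^\tr\Phi^1 .
\]
The constants $\ell$ and $\kappa$ are valid for this family. Measurements are exact except in part (ii). Given integers $1\le T\le N$, write $i(n)=\min\{[n-N+T]_+,T\}$.

For parts (i)--(iii), take $d=M=1$, $S(u)=u$ and $\cU^{(n)}=[-b_\cU,b_\cU]$, with $b_\cU>0$ large enough to contain the targets below. With $\bar\lambda=Bfb_\cU/\eta$, let
\[
g_0(y)=\tfrac12L_yy^2-B\bar\lambda y,\qquad g_1(y)=By+\eta\bar\lambda .
\]
Writing $\bar y=(f-\ell)u+r_n$, the mean field is
\[
\Big(\bar\mu u+f\big[L_y\bar y+B(\lambda-\bar\lambda)\big],\ \ \eta(\lambda-\bar\lambda)-B\bar y\Big).
\]
Given any sequence $\{u_n^\PS\}\subset\cU$, choose
\begin{equation}\label{e:scalar}
r_n=-(\ell_\star-\ell)u_n^\PS,\qquad \lambda_n^\PS=\bar\lambda-Bfu_n^\PS/\eta\ge0 .
\end{equation}
At $(u_n^\PS,\lambda_n^\PS)$ we have $\bar y=-fu_n^\PS$ and the mean field vanishes, so this point is stable. Since $B^2f^2\le\mu\eta$, its drift satisfies $\|z_{n+1}^\PS-z_n^\PS\|_*\le\sqrt2\,|u_{n+1}^\PS-u_n^\PS|$.

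\smallskip
Part (i). Take $s=0$, $r_n=0$ and $\ell=\ell_\star$. By \eqref{e:scalar}, every point of $\cU$ is a stable input. Any larger $\ell$ is also a valid constant for this instance.

\smallskip
Part (ii). Take $s=0$ and $u_n^\PS\equiv\pm e_\star$, so that $r_n\equiv\mp\eps_m$. The measurement $\hat y_n=y_n-r_n$ satisfies (A4) and makes the observations identical in the two instances. The claim follows from $(u-e_\star)^2+(u+e_\star)^2\ge2e_\star^2$.

\smallskip
Part (iii). We may assume $\sigma_*,\psi_*>0$. Here $\xi_n=(fL_y,-B)s\gamma_n$. When $\kappa B=0$,
\[
\frac{f^2L_y^2}{\mu^2}+\frac{B^2}{\mu\eta}\le\frac{\bar\mu K}{\mu^2},
\]
so the choice $s=\sigma_*\mu/\sqrt{\bar\mu K}$ respects the noise bound. Put
\[
v=\frac{s}{\ell_\star-\ell}=\frac{\sigma_*}{2\omega},\qquad h=\frac{\psi_*}{\sqrt2},\qquad T=\Big\lceil\Big(\frac{v^2}{4h^2}\Big)^{1/3}\Big\rceil .
\]
For $N\ge T$, consider the two targets $u_n^\PS=\pm h\,i(n)$. After the known term $(f-\ell)u_n$ is subtracted, the observations are equivalent to independent $\mathcal N(u_n^\PS,v^2)$ variables. The Kullback--Leibler divergence between their two laws before time $N$ is
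\[
\sum_{k<T}\frac{2h^2k^2}{v^2}\le\frac{2h^2(T-1)^3}{v^2}\le\frac12 .
\]
By Pinsker's inequality, the two laws of $u_N$ have common mass at least $1/2$. Integrate $(u-hT)^2+(u+hT)^2\ge2h^2T^2$ against this common part. For one of the two instances,
\[
\|u_N-u_N^\PS\|_2\ge\frac{hT}{\sqrt2}\ge\frac14\Big(\frac{\sigma_*^2\psi_*}{\omega^2}\Big)^{1/3}.
\]

Part (iv). We may assume $\psi_*>0$. Take $s=0$, $g_0(y)=\frac K2\|y\|^2$ and $g_1\equiv-1$, so that $\lambda_n^\PS=0$. Let $T=\lceil1/(8\omega)\rceil$ and $N\ge T$. Split $\R^d$ into $2T$ blocks of $J$ coordinates each, and let $\cU^{(n)}$ be the centered ball of radius $T\psi_*$. Independently for each $k$, draw a coordinate vector $v_k$ uniformly from block $k$. For $\tau>0$, set
\[
S(u)=\sum_{k=1}^{2T-1}[v_k^\tr u-\tau]_+\,v_{k+1},\qquad t_n=\frac{\psi_*\,i(n)}{\sqrt{2T}},\qquad r_n=-\frac{\mu+\bar\mu}{Kf}\,t_nv_1 .
\]
The primal field is $(\mu+\bar\mu)[u-\rho S(u)-t_nv_1]$, where
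\[
\rho=1-\frac{2\bar\mu\Delta}{\mu+\bar\mu}\in[0,1),\qquad 1-\rho\le2\omega .
\]
It vanishes at $u_n^\PS=\sum_kx_{n,k}v_k$, where $x_{n,1}=t_n$ and $x_{n,k+1}=\rho[x_{n,k}-\tau]_+$. Each $x_{n,k}$ is a $1$-Lipschitz function of $t_n$ that vanishes at $0$. Hence $u_n^\PS\in\cU$ and the drift is at most $\psi_*$.

We show that, with high probability, the controller uncovers at most one $v_k$ per step. Consider an auxiliary run with the same internal randomness, in which the sum defining $S$ at time $n$ is restricted to $k<i(n)$. Its observation at time $n$ involves only the $v_k$ with $k\le i(n)$. So for $n\le N$, its input $u_n'$ is independent of $v_k$ whenever $k\ge\max\{i(n),1\}$.

At most $(T\psi_*/\tau)^2$ coordinates of $u_n'$ exceed $\tau$. Therefore, with probability at least $1-2T(N+1)(T\psi_*/\tau)^2/J$, we have $v_k^\tr u_n'\le\tau$ for all these pairs $(n,k)$. On this event the omitted terms of $S$ vanish. By induction, the true and auxiliary runs then agree up to time $N$. In particular, $v_k^\tr u_N\le\tau$ for all $k\ge T$.

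For $k\le2T-1$, Bernoulli's inequality gives $\rho^{k-1}\ge1-4\omega(T-1)\ge\frac12$. Hence $x_{N,k}\ge t_N/2-(k-1)\tau$. On the same event, summing over $T\le k\le2T-1$ gives
\[
\|u_N-u_N^\PS\|^2\ge T\,[t_N/2-2T\tau]_+^2 .
\]
As $\tau\to0$, the right side tends to $T^2\psi_*^2/8\ge\psi_*^2/(512\omega^2)$. Choose $\tau$ small and then $J$ large. The MSE averaged over $(v_k)$ then exceeds $\psi_*^2/(24\omega)^2$, so the same holds for some fixed choice of $(v_k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{t:minimax}]
The upper bound follows from \eqref{e:tuned}, since the last term of \eqref{e:impbound} vanishes uniformly over the class. For the lower bound, use the instances above with $B=0$, $L_y=K$ and $z_0=0$. They all satisfy $\|\tz_0\|_*\le e_\star$. Parts (ii)--(iv) of Theorem~\ref{t:lower} give $\Theta\le(1+4+24)\,\mathcal E_N$ for all large $N$.
\end{proof}

\section{Conclusions}

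Primal-dual feedback optimization with decision-dependent distributions does not need a bound on the dual iterates. In the worst case, it tolerates decision dependence exactly up to $\ell_\star$, and measurement errors cost exactly $\eps_m/(\ell_\star-\ell)$. An implicit step attains the minimax tracking error within universal constants throughout this range. Two questions are left open here: the optimal error for a prescribed matrix $F$, and how to tune the step-size when the noise, drift and margin are unknown.

\end{document}
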